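# Regional controllability of time fractional diffusion equations beyond the rank condition: density criteria for strategic actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regional approximate controllability of Riemann–Liouville time fractional diffusion systems of order $\alpha\in(0,1)$, governed by a self-adjoint elliptic operator with Dirichlet conditions. The rank condition on all eigenspaces is sufficient for actuators to be regionally strategic, but it is not necessary. We replace it by two density conditions on the eigenfrequencies, one that guarantees controllability and one that excludes it. For the Laplacian and a compact subregion $Q$ at distance $d$ from the boundary, the rank condition may fail throughout sufficiently wide frequency bands filling any fraction less than $2d/(2d+\operatorname{diam}Q)$ of the frequency axis. This constant is optimal for concentric balls, with countably many actuators allowed in dimension $n\ge3$. For an end subinterval of an interval, the two conditions decide controllability except at one critical density.

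## 1. Introduction

Time fractional diffusion equations are standard models of sub-diffusion, arising as limits of continuous time random walks (Metzler & Klafter, 2000). Such a process often has to be steered only on a part $\omega$ of its domain $\Omega$. This is the regional controllability problem of El Jai et al. (1995), and actuators that solve it approximately are called $\omega$-strategic.

For $\omega=\Omega$ the answer is classical: on every eigenspace, the matrix $G_j$ of actuator coefficients must have full column rank (Fattorini, 1966; Sakawa, 1974; Badra & Takahashi, 2014). Ge, Chen & Kou (2016, Section 3) state that this condition characterizes $\omega$-strategic actuators of Riemann–Liouville systems. Their condition is sufficient. It is not necessary, because a mode missed by the actuators need not be supported in $\omega$. The question is then how many modes may be missed.

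Theorem 11 answers it by comparing a density of frequencies with a distance in $\Omega$. A single frequency is given weight $\pi$. A whole band of frequencies may instead be given weight $T/2$ per unit length, however many eigenvalues it contains, where $T$ is an observability time for the wave equation. The second option is the main new point. It matters in dimension $n\ge2$, where the number of frequencies per unit length is typically unbounded, and it yields the constant in the abstract.

Several ingredients are borrowed. Using waves to study diffusion goes back to Russell (1973) and Cheeger et al. (1982). The densities are those of Beurling & Malliavin (1967). In dimension one, our criterion is essentially a control-theoretic form of their theorem, whose link with Sturm–Liouville problems is known (Horváth, 2005; Makarov & Poltoratski, 2005). In higher dimensions, the closest work known to us is Theorem 1.16 of Feizmohammadi & Krupchyk (2025), on an inverse spectral problem. They combine finite propagation speed, eigenfunction observability and Paley–Wiener interpolation to allow a separated set of missing frequencies of zero uniform density. The sets allowed here need not be separated and may have infinite counting density.

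Section 2 states the problem and the auxiliary results. Section 3 proves the density criteria, and Section 4 gives the minimum energy control. Two examples in Section 5 show that the constants cannot be improved in general.

## 2. Statement of the problem

Let $\Omega\subset\mathbf R^n$ be bounded, open and connected, with smooth boundary, and let $Z=L^2(\Omega)$. Consider

$$
{}_0D_t^\alpha z(t)=Az(t)+Bu(t),\quad 0<t\le b,\qquad \lim_{t\to0^+}{}_0I_t^{1-\alpha}z(t)=z_0\in Z. \tag{1}
$$

Here $0<\alpha<1$, and ${}_0D_t^\alpha$ and ${}_0I_t^{1-\alpha}$ are the Riemann–Liouville derivative and integral. The operator is $Az=\operatorname{div}(a\nabla z)-qz$ with Dirichlet conditions. Its coefficients are real and smooth on $\overline\Omega$, the matrix $a$ is symmetric and positive definite, and $q\ge0$.

The actuators $(D_i,g_i)$ act through $Bu=\sum_{i=1}^p u_if_i$, where $f_i=\mathbf 1_{D_i}g_i\in Z$ is real. We also allow $p=\infty$, with $u(t)\in\ell^2$ and $\sum\|f_i\|^2<\infty$.

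Let $\lambda_1<\lambda_2<\cdots$ be the eigenvalues of $-A$, with multiplicities $r_j$ and real orthonormal eigenfunctions $\xi_{jk}$. Put $\Lambda=(-A)^{1/2}$ and $\mu_j=\sqrt{\lambda_j}$, and let $\mathcal F=\{\mu_j\}$ be the set of *frequencies*. For $\mu\in\mathcal F$, let $P_\mu=P_{-\mu}$ be the orthogonal projection onto $\ker(\Lambda-\mu)$. We write

$$
\operatorname{spec}z=\{\mu\in\mathcal F:P_\mu z\ne0\},\qquad \pm S=S\cup(-S).
$$

Functions on subsets of $\Omega$ are extended by zero, and spaces are complexified when needed.

The mild solution of (1) satisfies

$$
z(b,u)=b^{\alpha-1}K_\alpha(b)z_0+Hu,\qquad Hu=\int_0^b(b-s)^{\alpha-1}K_\alpha(b-s)Bu(s)\,ds,
$$

where $K_\alpha(t)=\sum_jE_{\alpha,\alpha}(-\lambda_jt^\alpha)P_{\mu_j}$ and $E_{\alpha,\alpha}$ is the Mittag-Leffler function (Ge et al., 2016). A square integrable control is *admissible* if $\int_0^b(b-s)^{\alpha-1}|u(s)|\,ds<\infty$. This is automatic when $\alpha>1/2$.

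Distances in $\Omega$ are measured along curves in $\Omega$, in the Riemannian metric $a^{-1}$. We use two standard facts.

**Lemma 1** (Aronszajn, 1957; Sikora, 2004).

(a) An eigenfunction of $A$ cannot vanish on a nonempty open set.

(b) Let $U,U'\subset\Omega$ be measurable. If $v\in Z$ vanishes outside $U$, then $\cos(t\Lambda)v$ vanishes on $U'$ for $|t|<\operatorname{dist}(U,U')$.

Write $\hat\varphi(\zeta)=\int\varphi(t)e^{-i\zeta t}dt$. For even $\varphi\in C_0^\infty(-d,d)$ we have $\hat\varphi(\Lambda)=\int\varphi(t)\cos(t\Lambda)\,dt$. Thus, in the situation of (b),

$$
\hat\varphi(\Lambda)v=0\ \text{ on }U'\quad\text{if }\operatorname{dist}(U,U')\ge d. \tag{2}
$$

**Definition 2.** A sequence of disjoint bounded intervals $I_k\subset(0,\infty)$ is *long* if $\sum_k|I_k|^2/(1+\sup I_k)^2=\infty$. For a measure $m$ on $(0,\infty)$ that is finite on bounded sets, the Beurling–Malliavin densities are

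$$
\begin{aligned}
D_*(m)&=\inf\{c:\ m(I_k)\le c|I_k|\text{ for all }k,\text{ for some long sequence}\},\\
D^*(m)&=\sup\{c:\ m(I_k)\ge c|I_k|\text{ for all }k,\text{ for some long sequence}\}.
\end{aligned}
$$

The densities of a set $X$ without finite accumulation points are those of its counting measure.

Intervals of length at most $M$ contribute at most $M$ to the series, so they can be removed from any long sequence. This gives the first property below.

**(D1)** If $m(I)\le m'(I)+O(1)$ for bounded intervals $I$, then $D_*(m)\le D_*(m')$ and $D^*(m)\le D^*(m')$. If $m(I)+m'(I)=c|I|+O(1)$, then $D_*(m)+D^*(m')=c$.

**(D2)** The lower and upper limits of $m((0,R])/R$ lie between $D_*(m)$ and $D^*(m)$. If $m((0,R])=cR+O(\sqrt R)$, then both densities equal $c$.

For the first part of (D2), use intervals $(R_k,R_{k+1}]$ with $R_{k+1}/R_k\to\infty$. For the second, note that intervals with $|I|\le C\sqrt{1+\sup I}$ cannot form a long sequence.

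**Lemma 3.** Let $X\subset(0,\infty)$ satisfy $\pi D^*(X)<d$, and let $\mu\in(0,\infty)\setminus X$. There is an even $\varphi\in C_0^\infty(-d,d)$ with $\hat\varphi=0$ on $X$ and $\hat\varphi(\mu)\ne0$.

**Proof.** The theorem of Beurling & Malliavin (1967) states that the exponentials $e^{i\nu t}$, $\nu\in\pm X$, are incomplete in $L^2(-d',d')$ whenever $d'>\pi D^*(X)$. Take such a $d'<d$ and mollify a nonzero function that annihilates them. Take its even part or, if that is zero, its derivative. Finally, divide the Fourier transform by a suitable power of $\zeta^2-\mu^2$. By the Paley–Wiener theorem, the support stays in $(-d,d)$. ∎

The next lemma is a variant of the classical gap theorems (Koosis, 1988; Mitkovski & Poltoratski, 2010). We prove it in the form needed.

**Lemma 4.** Let $\Phi$ be meromorphic in $\mathbf C$, with only real simple poles, and suppose that

$$
|\Phi(x+iy)|\le C(1+y^{-2})e^{-d|y|},\qquad y\ne0. \tag{3}
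$$

If its positive poles lie in a set $X$ with $\pi D_*(X)<d$, then $\Phi\equiv0$.

**Proof.** Suppose that $\Phi\not\equiv0$, and normalize it so that $C=1/2$. Then $|\Phi|\le1$ for $y\ge1$. By the logarithmic integral theorem for bounded holomorphic functions, $g(x)=-\log|\Phi(x+i)|\ge0$ satisfies

$$
\int_{\mathbf R}\frac{g(x)}{1+x^2}\,dx<\infty. \tag{4}
$$

Choose $c<d/\pi$ and a long sequence of open intervals with $\#(X\cap I_k)\le c|I_k|$. Fix $\tau>0$ and $\gamma\in(0,1)$ such that

$$
\delta:=(d/\pi)\gamma\tanh\tau-c\tau>0.
$$

Let $I=(x_0-R,x_0+R)$ be one of the intervals. We may assume that $R$ is large. Put $R'=R/\cosh\tau$, and for $\gamma R'<\rho<R'$ define

$$
M_f(t)=\frac1{2\pi}\int_0^{2\pi}\log\bigl|f\bigl(x_0+i+\rho\cos(s+it)\bigr)\bigr|\,ds,\qquad |t|\le\tau.
$$

These ellipses lie in the strip $\operatorname{Re}\zeta\in I$. Let $\Pi(\zeta)=\prod_{\nu\in X\cap I}(\zeta-\nu)$. Since $\Pi\Phi$ is holomorphic in the strip, $M_{\Pi\Phi}$ is convex and even. Hence $M_{\Pi\Phi}(0)\le M_{\Pi\Phi}(\tau)$.

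Write $\nu=x_0+i+\rho\cos(s_\nu+it_\nu)$ with $t_\nu\ge0$. Jensen's formula gives $M_{\zeta-\nu}(t)=\log(\rho/2)+\max(|t|,t_\nu)$. So each factor of $\Pi$ contributes at most $\tau$ to $M_\Pi(\tau)-M_\Pi(0)$, and

$$
M_\Phi(0)\le M_\Phi(\tau)+2cR\tau.
$$

On the ellipse $t=\tau$ we have $y=1-Y\sin s$, where $Y=\rho\sinh\tau\ge1$. The mean of $|y|$ is at least $2Y/\pi-1$. The mean of $\log|y|$ is $\log(Y/2)$, and $1+y^2\le5Y^2$, so the mean of $\log(1+y^{-2})$ is at most $\log20$. By (3), for large $R$,

$$
M_\Phi(0)\le-2\delta R+d+\log10\le-\delta R.
$$

In other words,

$$
\frac1\pi\int_{-\rho}^{\rho}\frac{g(x_0+x)}{\sqrt{\rho^2-x^2}}\,dx\ge\delta R.
$$

Multiply by $\rho$ and integrate over $(\gamma R',R')$. Since $\int_{|x|}^{R'}\rho(\rho^2-x^2)^{-1/2}d\rho\le R'$, we obtain

$$
\int_Ig\ge\frac\pi2\,\delta(1-\gamma^2)RR'.
$$

The right side is a fixed positive multiple of $|I|^2$. Summing over the long sequence contradicts (4). ∎

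Throughout, $\omega\subset\Omega$ is a measurable set of positive measure, and $p_\omega$ denotes restriction to $\omega$.

**Definition 5.** The actuators are *$\omega$-strategic* if the states $p_\omega z(b,u)$, with $u$ admissible, are dense in $L^2(\omega)$. An element $z\in Z$ is *invisible* if $B^*P_\mu z=0$ for all $\mu\in\mathcal F$.

The following duality argument is standard; compare Fujishiro & Yamamoto (2014).

**Proposition 6.** For any $b'\in(0,b)$, the following are equivalent:

1. The actuators are $\omega$-strategic.
2. The states $p_\omega z(b,u)$, with $u$ supported in $[0,b']$, are dense in $L^2(\omega)$.
3. The only invisible element vanishing outside $\omega$ is zero.

**Proof.** Clearly 2 implies 1. An invisible element is orthogonal to every $Hu$, so 1 implies 3.

Assume 3, and let $z\in L^2(\omega)$ be orthogonal to $Hu$ for all $u$ supported in $[0,b']$. Then $B^*K_\alpha(t)z=0$ for $b-b'<t<b$. The function $E_{\alpha,\alpha}$ is bounded in the left half-plane (Podlubny, 1999, Theorem 1.6), so $K_\alpha(t)$ is bounded and holomorphic for $\operatorname{Re}t>0$. The identity therefore holds for all $t>0$.

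Multiplying by $t^{\alpha-1}$ and taking Laplace transforms gives $B^*(s^\alpha-A)^{-1}z=0$ for $s>0$. Hence the meromorphic function $B^*(\zeta-A)^{-1}z$ vanishes, and so do its residues $B^*P_\mu z$. Thus $z=0$, which proves 2. ∎

## 3. Regional strategic actuators

Let $G_j$ be the $p\times r_j$ matrix with entries $(f_i,\xi_{jk})$. Define the sets of *deficient* and *excited* frequencies by

$$
\Sigma=\{\mu_j:\operatorname{rank}G_j<r_j\},\qquad \Gamma=\{\mu_j:G_j\ne0\}.
$$

The vector $B^*P_{\mu_j}z$ is $G_j$ applied to the coordinates of $P_{\mu_j}z$. Therefore

$$
\operatorname{spec}z\cap\Gamma=\emptyset\ \Longrightarrow\ z\text{ is invisible}\ \Longrightarrow\ \operatorname{spec}z\subset\Sigma. \tag{5}
$$

**Remark 7.** The rank condition is $\Sigma=\emptyset$, and (5) shows that it is sufficient for every $\omega$. Also, every $S\subset\mathcal F$ occurs as $\Gamma$, with $\Sigma=\mathcal F\setminus S$. Indeed, take $p=\sup r_j$ and

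$$
f_i=\sum_{j:\ \mu_j\in S,\ r_j\ge i}2^{-j}r_j^{-1/2}\xi_{ji}.
$$

We call these the actuators *tuned to* $S$.

**Definition 8.** An open set $O\subset\Omega$ is *$(T,\kappa)$-observing*, where $T,\kappa>0$, if there is $\mu_*>0$ such that

$$
\int_0^T\|e^{it\Lambda}v_++e^{-it\Lambda}v_-\|_{L^2(O)}^2\,dt\ge\kappa\bigl(\|v_+\|^2+\|v_-\|^2\bigr) \tag{6}
$$

whenever $\operatorname{spec}v_\pm\subset[\mu_*,\infty)$.

This is the high frequency part of the wave observability inequality associated with the geometric control condition (Bardos et al., 1992). The case used in our application is well known and has a short proof.

**Lemma 9.** Let $A=\Delta$, let $Q\subset\Omega$ be compact, and let $T>\operatorname{diam}Q$. Then $O=\Omega\setminus Q$ is $(T,\kappa)$-observing for some $\kappa>0$.

**Proof.** Choose $T_1<T$ and $\chi\in C_0^\infty(\Omega)$ equal to $1$ near $Q$, with $\operatorname{diam}\operatorname{supp}\chi<T_1$. By density, we may take $v_\pm$ to be finite sums of eigenfunctions with frequencies at least $\mu_*\ge1$. Let $w(t)$ be the wave in (6), and put

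$$
N^2=\|v_+\|^2+\|v_-\|^2,\qquad J=\|w\|_{L^2((0,T)\times O)}.
$$

The constants below do not depend on $\mu_*$. In $\mathbf R^n$,

$$
(\partial_t^2-\Delta)(\chi w)=w\Delta\chi-2\operatorname{div}(w\nabla\chi),
$$

and the right side has norm at most $CJ$ in $L^2(0,T;H^{-1}(\mathbf R^n))$. By Duhamel's formula, $\|\chi w(t)-w_0(t)\|_{L^2(\mathbf R^n)}\le CJ$ on $[0,T]$, where $w_0$ is the free wave with data $(\chi w(0),\chi w'(0))$.

The free wave kernels are smooth for $|x-x'|<t$. For $x\in\operatorname{supp}\chi$ and $t\in[T_1,T]$, their products with $\chi(x')$ thus form a bounded subset of the domain of $A$. For these $x$ and $t$,

$$
|w_0(t,x)|\le C\bigl(\|A^{-1}w(0)\|+\|A^{-1}w'(0)\|\bigr)\le CN/\mu_*.
$$

Since $1-\chi$ vanishes outside $O$, it follows that $\int_{T_1}^T\|w\|^2dt\le C(J^2+N^2/\mu_*^2)$.

On the other hand, $|\int_{T_1}^Te^{2i\mu t}dt|\le1/\mu$ gives $\int_{T_1}^T\|w\|^2dt\ge(T-T_1-1/\mu_*)N^2$. Taking $\mu_*$ large proves (6). ∎

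For $S\subset\mathcal F$, put $S[L]=(S+[-L,L])\cap(0,\infty)$.

The key step is that any set of high modes can be controlled using only the time harmonics close to its frequencies. Frequency localization of wave controls was studied by Dehman & Lebeau (2009). Here we need the remaining harmonics to vanish exactly.

**Lemma 10.** Let $O$ be $(T,\kappa)$-observing. Put $h=2\pi/T$, and assume that $h\mathbf Z\cap\mathcal F=\emptyset$. Let $W\subset\mathcal F\cap[\mu_*,\infty)$ and $L\ge6/\kappa+3\pi/T$. There is a symmetric set $\mathcal N\subset h\mathbf Z$ with the following properties.

(a) For every bounded interval $I\subset(0,\infty)$,
$$\pi\,\#(\mathcal N\cap I)\le\tfrac T2\,|W[L]\cap I|+\pi.$$

(b) For every square summable family $e_\mu\in P_\mu Z$, $\mu\in\pm W$, there is $c\in\ell^2(\mathcal N;L^2(O))$ such that

$$
V_c(\zeta):=\sum_{\nu\in\mathcal N}\frac{c_\nu}{\zeta-\nu}\quad\text{satisfies}\quad P_\mu V_c(\mu)=e_\mu\ \text{ for all }\mu\in\pm W.
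$$

**Proof.** Put $L_1=6/\kappa+h$, and let $\mathcal N$ consist of the points of $h\mathbf Z$ within distance $L_1$ of $\pm W$. The intervals of length $h$ centered at the points of $\mathcal N\cap I$ do not overlap, and they lie in $W+[-L,L]$. At most a length $h$ of their union lies outside $I$. This proves (a).

By the Cauchy–Schwarz inequality, $V_c$ converges absolutely and locally uniformly off $\mathcal N$, and

$$
\|V_c(x+iy)\|\le C(1+|y|^{-1}). \tag{7}
$$

Let $\mathcal H=\bigoplus_{\mu\in\pm W}P_\mu Z$. For $v\in\mathcal H$, put $w(t)=\sum_\mu e^{i\mu t}v_\mu$. For $\nu\in h\mathbf Z$,

$$
w_\nu:=\int_0^Te^{-i\nu t}w(t)\,dt=\sum_{\mu\in\pm W}\frac{\epsilon_\mu v_\mu}{\mu-\nu},\qquad \epsilon_\mu=-i(e^{iT\mu}-1),
$$

where $0<|\epsilon_\mu|\le2$. Terms whose indices have the same sign are orthogonal, so

$$
\|w_\nu\|^2\le8\sum_\mu\frac{\|v_\mu\|^2}{(\mu-\nu)^2}.
$$

For each $\mu\in\pm W$,

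$$
\sum_{\nu\in h\mathbf Z\setminus\mathcal N}\frac1{(\mu-\nu)^2}\le\frac2{L_1^2}+\frac2{hL_1}\le\frac4{hL_1}\le\frac{\kappa T}{3\pi}.
$$

Parseval's identity and (6) give $\sum_{\nu\in h\mathbf Z}\|w_\nu\|^2_{L^2(O)}\ge\kappa T\|v\|^2$. Subtracting the terms outside $\mathcal N$ leaves

$$
\sum_{\nu\in\mathcal N}\|w_\nu\|^2_{L^2(O)}\ge\Bigl(1-\frac8{3\pi}\Bigr)\kappa T\|v\|^2.
$$

Thus the bounded map $v\mapsto(w_\nu|_O)_{\nu\in\mathcal N}$ is bounded below, and its transpose for the bilinear pairing $\int fg\,dx$ is onto $\mathcal H$. Testing on a single component shows that this transpose is $c\mapsto(\epsilon_\mu P_\mu V_c(\mu))_\mu$. A preimage of $(\epsilon_\mu e_\mu)_\mu$ proves (b). ∎

We can now state the main result.

**Theorem 11.** Let $O\subset\Omega$ be open and nonempty, and let $S_0,S_1\subset\mathcal F$. If $S_1\ne\emptyset$, assume that $O$ is $(T,\kappa)$-observing and let $L\ge6/\kappa+3\pi/T$. Define the measure

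$$
m(I)=\pi\,\#(S_0\cap I)+\frac T2\,\bigl|S_1[L]\cap I\bigr|,
$$

omitting the second term if $S_1=\emptyset$. The following hold for all $\alpha\in(0,1)$ and $b>0$.

**(i)** If $\Sigma\subset S_0\cup S_1$ and $D_*(m)<\operatorname{dist}(O,\omega)$, then the actuators are $\omega$-strategic.

**(ii)** If $\Gamma\subset S_0\cup S_1$, infinitely many $G_j$ vanish, and $D^*(m)<\operatorname{dist}(O,\Omega\setminus\omega)$, then the actuators are not $\omega$-strategic.

**Proof.** When $S_1\ne\emptyset$, a slight increase of $T$ preserves all the hypotheses. Since $\mathcal F$ is countable, we may assume that $(2\pi/T)\mathbf Z\cap\mathcal F=\emptyset$.

*(i)* Put $d=\operatorname{dist}(O,\omega)$ and $W=S_1\cap[\mu_*,\infty)$, and take $\mathcal N$ from Lemma 10. If $S_1=\emptyset$, take $W=\mathcal N=\emptyset$ and $V_c=0$ below. The set

$$
X=(\Sigma\setminus W)\cup(\mathcal N\cap(0,\infty))
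$$

satisfies $\pi\#(X\cap I)\le m(I)+O(1)$. By (D1), $\pi D_*(X)<d$.

Let $z$ be invisible and vanish outside $\omega$. By (5), the function

$$
F(\zeta)=\zeta(\Lambda^2-\zeta^2)^{-1}z
$$

is meromorphic, with at most simple poles at the points $\mu\in\pm\Sigma$ and residues $-P_\mu z/2$. It is odd, and

$$
F(\zeta)=i\int_0^\infty e^{i\zeta t}\cos(t\Lambda)z\,dt,\qquad \operatorname{Im}\zeta>0.
$$

By Lemma 1(b), the integrand vanishes on $O$ for $t<d$. Hence

$$
\|F(x+iy)\|_{L^2(O)}\le\|z\|\,|y|^{-1}e^{-d|y|}. \tag{8}
$$

Fix $\eta\in L^2(O)$ and a real number $\zeta_0\notin\mathcal N\cup(\pm\mathcal F)$. Apply Lemma 10(b) with $e_\mu=P_\mu\eta/(\mu-\zeta_0)$, and set

$$
V(\zeta)=\frac{\eta}{\zeta-\zeta_0}-V_c(\zeta),\qquad \Phi(\zeta)=\int_OF(\zeta)V(\zeta)\,dx.
$$

The function $V$ takes values in $L^2(O)$, and $P_\mu V(\mu)=0$ for $\mu\in\pm W$. At such a point, the residue of $\Phi$ is

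$$
-\frac12\int_\Omega(P_\mu z)V(\mu)\,dx=-\frac12\int_\Omega z\,P_\mu V(\mu)\,dx=0.
$$

Since $F$ and $V$ have no common pole, all poles of $\Phi$ are real and simple, and the positive ones lie in $X\cup\{\zeta_0\}$. The bounds (7) and (8) give (3). By Lemma 4, $\Phi\equiv0$.

The residue at $\zeta_0$ now gives $\int_OF(\zeta_0)\eta\,dx=0$. As $\eta$ is arbitrary, $F(\zeta_0)=0$ on $O$. Multiplying by $\zeta_0-\mu$ and letting $\zeta_0\to\mu\in\mathcal F$ shows that $P_\mu z=0$ on $O$. By Lemma 1(a), $P_\mu z=0$ for all $\mu$. Thus $z=0$, and Proposition 6 proves (i).

*(ii)* Choose a finite $d$ with $D^*(m)<d\le\operatorname{dist}(O,\Omega\setminus\omega)$. Choose $\mu_l\notin\Gamma$, with $\mu_l\ge\mu_*$ if $S_1\ne\emptyset$. By (5) and Proposition 6, it suffices to construct $z\ne0$ that vanishes outside $\omega$ and has no frequency in $\Gamma$. A complex $z$ is enough, since we can pass to its real or imaginary part.

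If $S_1=\emptyset$, apply Lemma 3 to $\Gamma$ and $\mu_l$, and put $z=\hat\varphi(\Lambda)(\mathbf 1_O\xi_{l1})$. This function has no frequency in $\Gamma$, and it vanishes outside $\omega$ by (2). Moreover, $(z,\xi_{l1})=\hat\varphi(\mu_l)\int_O\xi_{l1}^2\,dx\ne0$.

Otherwise, put $W=(S_1\cap[\mu_*,\infty))\cup\{\mu_l\}$. Apply Lemma 10 with $e_{\mu_l}=\xi_{l1}$ and $e_\mu=0$ for all other $\mu\in\pm W$. The set

$$
X=(\Gamma\setminus W)\cup(\mathcal N\cap(0,\infty))
$$

does not contain $\mu_l$, and $\pi D^*(X)<d$ by (D1). Take $\varphi$ from Lemma 3, applied to $X$ and $\mu_l$. For $\nu\in\mathcal N$, let

$$
\psi_\nu(\zeta)=\hat\varphi(\zeta)\Bigl(\frac1{\zeta-\nu}-\frac1{\zeta+\nu}\Bigr).
$$

Here $\psi_0=0$, and $\hat\varphi(\pm\nu)=0$ for $\nu\ne0$. So each $\psi_\nu$ is the Fourier transform of an even function in $C_0^\infty(-d,d)$.

We also have $\sup_{\mathbf R}|\psi_\nu|\le C/|\nu|$ for $\nu\ne0$. To bound $\hat\varphi(x)/(x\mp\nu)$, use the boundedness of $\hat\varphi$ when $|x\mp\nu|\ge|\nu|/2$, and otherwise the mean value inequality and the decay of $\hat\varphi'$. Consequently,

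$$
z=\sum_{\nu\in\mathcal N}\psi_\nu(\Lambda)c_\nu
$$

converges absolutely in $Z$. It vanishes outside $\omega$ by (2), and

$$
P_\mu z=\hat\varphi(\mu)\,P_\mu\bigl[V_c(\mu)+V_c(-\mu)\bigr],\qquad\mu\in\mathcal F.
$$

The first factor vanishes on $\Gamma\setminus W$, and the second vanishes on $\Gamma\cap W$. Finally, $P_{\mu_l}z=\hat\varphi(\mu_l)\xi_{l1}\ne0$. This proves (ii). ∎

For $S\subset\mathcal F$, let $\beta_*(S,L)$ and $\beta^*(S,L)$ be the densities $D_*$ and $D^*$ of Lebesgue measure restricted to $S[L]$. They measure the fraction of the frequency axis occupied by bands around $S$.

**Corollary 12.** Let $A=\Delta$, let $Q\subset\Omega$ be compact and of positive measure, and let $d$ be its distance from $\partial\Omega$. For every

$$
0\le\theta<\frac{2d}{2d+\operatorname{diam}Q} \tag{9}
$$

there is $L=L(\Omega,Q,\theta)$ with the following properties.

(a) If $\beta_*(\Sigma,L)\le\theta$, the actuators are $\omega$-strategic for every $\omega\subset Q$.

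(b) If $\beta^*(\Gamma,L)\le\theta$, they are not $\omega$-strategic for any $\omega\supset\Omega\setminus Q$.

**Proof.** Choose $d'<d$ and $T>2d'+\operatorname{diam}Q$ such that $T\theta/2<d'$. Let $O$ be the complement in $\Omega$ of the closed $d'$-neighborhood of $Q$. Then $\operatorname{dist}(O,Q)\ge d'$, and $O$ is $(T,\kappa)$-observing by Lemma 9. Put $L=6/\kappa+3\pi/T$. Apply Theorem 11 with $S_0=\emptyset$, taking $S_1=\Sigma$ for (a) and $S_1=\Gamma$ for (b).

For (b), we must check that $\mathcal F\setminus\Gamma$ is infinite. If it were finite, (D1) and (D2) would give $\beta_*(\mathcal F,L)\le\theta$. By (a), the zero actuator would then be $Q$-strategic, which is absurd. ∎

**Corollary 13.** Let $\Omega=(0,1)$, and put $\ell(s,s')=\int_s^{s'}a^{-1/2}dx$. For $0<s<1$, the actuators are $(0,s)$-strategic if $\pi D_*(\Sigma)<\ell(s,1)$, and they are not if $\pi D_*(\Sigma)>\ell(s,1)$. They are $\omega$-strategic for every non-dense $\omega$ if and only if $D_*(\Sigma)=0$.

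**Proof.** The eigenvalues are simple, so $\Sigma$ and $\Gamma$ partition $\mathcal F$. The Sturm–Liouville asymptotics $\mu_j=j\pi/\ell(0,1)+O(1)$ and (D1) give

$$
\pi D_*(\Sigma)+\pi D^*(\Gamma)=\ell(0,1). \tag{10}
$$

Use Theorem 11 with $S_1=\emptyset$ and a small $\varepsilon>0$. The first assertion follows from (i) with $O=(1-\varepsilon,1)$.

If $\pi D_*(\Sigma)>\ell(s,1)$, then $\Sigma$ is infinite and $\pi D^*(\Gamma)<\ell(0,s)$. So (ii) applies with $O=(0,\varepsilon)$.

For the last assertion, necessity follows by letting $s\to1$. Sufficiency follows from (i), with any $O$ at positive distance from $\omega$. ∎

**Remark 14.**

1) Theorem 11(i) with $S_1=\emptyset$ needs no observability assumption. In any dimension, the actuators are $\omega$-strategic as soon as
$$\pi D_*(\Sigma)<\sup_{x\in\Omega}\operatorname{dist}(x,\omega).$$
For non-dense $\omega$, it is therefore enough that the rank condition hold on the long sequence $(2^k,2^k(1+k^{-1/2}))$. By Weyl's law, these intervals contain a vanishing proportion of the frequencies, counted with multiplicity.

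2) Suppose that $\Sigma$ lies in disjoint bands of width at least $L'$, and that their union has lower density $\theta'$ satisfying (9). Then $\beta_*(\Sigma,L)\le\theta'(1+2L/L')$. Corollary 12(a) thus applies when $L'$ is large, even if $G_j=0$ throughout the bands.

## 4. An approach for regional target control

Once the actuators are known to be strategic, the usual penalized Hilbert uniqueness method (Glowinski & Lions, 1994) supplies the control. We record it in a form that covers all $\alpha\in(0,1)$.

Fix $b'\in(0,b)$. When $\alpha>1/2$, the choice $b'=b$ is also allowed. Let $\mathcal U$ be the space of square integrable controls supported in $[0,b']$. Then $M=p_\omega H:\mathcal U\to L^2(\omega)$ is a Hilbert–Schmidt operator, with

$$
(M^*g)(t)=(b-t)^{\alpha-1}B^*K_\alpha(b-t)g,\qquad 0<t<b'.
$$

Being compact, $M$ is not onto, so a tolerance is needed. For a target $z_b\in L^2(\omega)$, put $e=z_b-p_\omega b^{\alpha-1}K_\alpha(b)z_0$.

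**Theorem 15.** Assume the hypotheses of Theorem 11(i), and let $0<\varepsilon<\|e\|$. There is a unique $\delta>0$ such that $g_\delta=(\delta+MM^*)^{-1}e$ satisfies $\delta\|g_\delta\|=\varepsilon$. The control $u^*=M^*g_\delta$ is the unique control of least norm in $\mathcal U$ with $\|p_\omega z(b,u)-z_b\|\le\varepsilon$.

**Proof.** By Theorem 11 and Proposition 6, $MM^*$ is injective. By the spectral theorem, $\delta\|g_\delta\|$ increases continuously and strictly from $0$ to $\|e\|$. This determines $\delta$.

The control $u^*$ is the unique minimizer of $\delta\|u\|^2+\|Mu-e\|^2$, and $Mu^*-e=-\delta g_\delta$ has norm $\varepsilon$. Any other $u$ with $\|Mu-e\|\le\varepsilon$ therefore has $\|u\|>\|u^*\|$. ∎

## 5. Examples

**Example 5.1.** Let $\Omega=(0,1)$, and take one actuator $f\ne0$ supported in $[0,\sigma]$, where $0<\sigma<1$. Then $\operatorname{spec}f=\Gamma$, so $f$ is invisible for the actuator tuned to $\mathcal F\setminus\Gamma$. That actuator has deficient set $\Gamma$ and is not $(0,\sigma)$-strategic. By Corollary 13, $\pi D_*(\Gamma)\ge\ell(\sigma,1)$. Now (10) and (D2) give $\pi D_*(\Sigma)\le\ell(0,\sigma)$.

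Hence *every nonzero actuator supported in $[0,\sigma]$ is $(0,s)$-strategic when $\ell(0,\sigma)<\ell(s,1)$*. No rank has to be computed.

For $A=\partial_x^2$, this condition reads $s<1-\sigma$. It is sharp for $\sigma=1/N$, where $N\ge2$ is an integer. Indeed, for $f=\mathbf 1_{[0,1/N]}\sin(N\pi x)$ the set $\Sigma$ contains $kN\pi$ for all $k\ge2$. By Corollary 13, controllability fails for $s>1-1/N$.

At the critical value $s=1-1/N$, density alone does not decide. The functions $\sin(kN\pi x)$, $k\ge1$, form an orthogonal basis of $L^2(s,1)$. An actuator with $\Sigma=\{kN\pi:k\ge1\}$ is therefore $(0,s)$-strategic. If $\pi$ is added to $\Sigma$, subtracting from $\sin\pi x$ its expansion in this basis gives a nonzero invisible function that vanishes on $(s,1)$.

**Example 5.2.** Let $\Omega$ be the unit ball, $A=\Delta$ and $Q=\{|x|\le\varrho\}$, where $0<\varrho<1$. The constant in (9) is $1-\varrho$. For $0<\gamma<1$, take the actuators tuned to

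$$
\Gamma=\mathcal F\cap\bigcup_{k\ge1}[k^2,k^2+2\gamma k].
$$

Here $p=1$ if $n=1$, and $p=\infty$ if $n\ge3$. On the disc $p=2$, because Bessel functions of distinct nonnegative integer orders have no common positive zero (Watson, 1944, §15.28).

By (D2), $\beta^*(\Gamma,L)\le\gamma$ and $\beta_*(\Sigma,L)\le1-\gamma$ for every $L$. We claim the following.

| Region | Strategic | Not strategic |
|---|---|---|
| $Q$ | $\gamma>\varrho$ | $\gamma<\varrho$ |
| $\Omega\setminus Q$ | $\gamma>1-\varrho$ | $\gamma<1-\varrho$ |

The upper left and lower right entries follow from Corollary 12.

For the other two, let $\mathcal F_l$ be the set of frequencies belonging to spherical harmonics of degree $l$. When $n=1$, the degrees $l=0,1$ mean even and odd functions. The set $\mathcal F_l$ consists of the positive zeros of $J_{l+n/2-1}$, and for fixed $l$ the $k$th zero is $k\pi+O(1)$. By (D2),

$$
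\pi D^*(\mathcal F_l\cap\Gamma)=\gamma,\qquad \pi D_*(\mathcal F_l\cap\Sigma)=1-\gamma.
$$

Suppose that $\gamma<\varrho$. Choose $d\in(\gamma,\varrho)$ and $\mu\in\mathcal F_0\cap\Sigma$, with radial eigenfunction $\xi$. Apply Lemma 3 to $\mathcal F_0\cap\Gamma$ and $\mu$, and put

$$
z=\hat\varphi(\Lambda)\bigl(\mathbf 1_{\{|x|<\varrho-d\}}\,\xi\bigr).
$$

A radial function has all its frequencies in $\mathcal F_0$, so $z$ has none in $\Gamma$. Also, $(z,\xi)\ne0$, and $z$ vanishes outside $Q$ by (2). The actuators are thus not $Q$-strategic.

Suppose that $\gamma>1-\varrho$, and let $z$ be invisible and vanish on $Q$. Its component of degree $l$ also vanishes on $Q$, and its frequencies lie in $\mathcal F_l\cap\Sigma$. This component is invisible for the actuators tuned to the complement of $\mathcal F_l\cap\Sigma$. Since $1-\gamma<\varrho$, those actuators are $(\Omega\setminus Q)$-strategic by Theorem 11(i), with $S_1=\emptyset$ and $O$ a small ball about the origin. Every component is therefore zero, and $z=0$.

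Thus the constant in (9) cannot be increased in either part of Corollary 12, whatever $L$ is chosen.

## 6. Conclusions

On a non-dense subregion, the rank condition for strategic actuators can be replaced by a much weaker density condition. Under wave observability, a band of deficient frequencies counts only through its width, and the resulting constant is optimal for concentric balls.

The criteria do not settle every case. Both outcomes occur at the critical density. In general there is also a gap between conditions (i) and (ii) of Theorem 11, and we do not claim that (9) is the best constant for each individual pair $(\Omega,Q)$.

## References

Aronszajn, N. (1957). A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order. *J. Math. Pures Appl.*, 36, 235–249.

Badra, M., & Takahashi, T. (2014). On the Fattorini criterion for approximate controllability and stabilizability of parabolic systems. *ESAIM Control Optim. Calc. Var.*, 20, 924–956.

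Bardos, C., Lebeau, G., & Rauch, J. (1992). Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. *SIAM J. Control Optim.*, 30, 1024–1065.

Beurling, A., & Malliavin, P. (1967). On the closure of characters and the zeros of entire functions. *Acta Math.*, 118, 79–93.

Cheeger, J., Gromov, M., & Taylor, M. (1982). Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. *J. Differential Geom.*, 17, 15–53.

Dehman, B., & Lebeau, G. (2009). Analysis of the HUM control operator and exact controllability for semilinear waves in uniform time. *SIAM J. Control Optim.*, 48, 521–550.

El Jai, A., Simon, M., Zerrik, E., & Pritchard, A. (1995). Regional controllability of distributed parameter systems. *Int. J. Control*, 62, 1351–1365.

Fattorini, H. O. (1966). Some remarks on complete controllability. *SIAM J. Control*, 4, 686–694.

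Feizmohammadi, A., & Krupchyk, K. (2025). Inverse spectral problems with sparse data and applications to passive imaging on manifolds. arXiv:2507.22723.

Fujishiro, K., & Yamamoto, M. (2014). Approximate controllability for fractional diffusion equations by interior control. *Appl. Anal.*, 93, 1793–1810.

Ge, F., Chen, Y., & Kou, C. (2016). Regional controllability analysis of fractional diffusion equations with Riemann–Liouville time fractional derivatives. arXiv:1608.02377.

Glowinski, R., & Lions, J.-L. (1994). Exact and approximate controllability for distributed parameter systems. *Acta Numerica*, 3, 269–378.

Horváth, M. (2005). Inverse spectral problems and closed exponential systems. *Ann. of Math.*, 162, 885–918.

Koosis, P. (1988). *The logarithmic integral I*. Cambridge University Press.

Makarov, N., & Poltoratski, A. (2005). Meromorphic inner functions, Toeplitz kernels and the uncertainty principle. In *Perspectives in analysis* (pp. 185–252). Springer.

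Metzler, R., & Klafter, J. (2000). The random walk's guide to anomalous diffusion: a fractional dynamics approach. *Phys. Rep.*, 339, 1–77.

Mitkovski, M., & Poltoratski, A. (2010). Pólya sequences, Toeplitz kernels and gap theorems. *Adv. Math.*, 224, 1057–1070.

Podlubny, I. (1999). *Fractional differential equations*. Academic Press.

Russell, D. L. (1973). A unified boundary controllability theory for hyperbolic and parabolic partial differential equations. *Stud. Appl. Math.*, 52, 189–211.

Sakawa, Y. (1974). Controllability for partial differential equations of parabolic type. *SIAM J. Control*, 12, 389–400.

Sikora, A. (2004). Riesz transform, Gaussian bounds and the method of wave equation. *Math. Z.*, 247, 643–662.

Watson, G. N. (1944). *A treatise on the theory of Bessel functions* (2nd ed.). Cambridge University Press.
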